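# The Cost of Prediction in Agnostic Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient agnostic boosters reach excess error $\varepsilon$ from a $\gamma$-weak learner by building a classifier that consults about $1/\gamma^2\varepsilon^2$ weak hypotheses on every test point. Yet a vote over $\widetilde O(1/\gamma^2)$ base hypotheses is just as accurate. We determine, up to constant factors, how much of this difference a black-box booster can recover.

The ensemble cannot be pruned. Every booster must keep $\Omega(1/\gamma^2\varepsilon^2)$ weak hypotheses unless it calls the weak learner $\Omega(\gamma|\mathcal B|)$ times, where $\mathcal B$ is the base class. This holds with unlimited data and an exact empirical risk minimizer as the weak learner. Most of the ensemble can, however, be skipped at test time: the optimal expected number of evaluations per prediction is $\Theta(1/\gamma^2\varepsilon)$, for randomized and deterministic classifiers alike. We also find the optimal cost at every noise level, and identify the best accuracy of a $k$-member ensemble with the value of a Bernoulli factory problem.

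## 1 Introduction

A classifier is trained once and evaluated many times. For a boosted classifier, the natural unit of work at test time is the evaluation of one weak hypothesis. Two quantities then matter: how many weak hypotheses are stored, and how many are evaluated on a test point. Neither is determined by the cost of training, since a booster may discard hypotheses and may answer an easy test point early.

**Realizable boosting.** When the labels are noiseless, a vote over $O(\log(1/\varepsilon)/\gamma^2)$ weak hypotheses has error $\varepsilon$, and a booster finds such a vote with as many calls (Freund, 1995). High accuracy is therefore cheap at test time.

**Agnostic boosting.** With arbitrary labels, the booster of Kalai and Kanade (2009) builds an ensemble of $1/\gamma^2\varepsilon^2$ members. Ghai and Singh (2024) lower its sample complexity, but their ensemble is no smaller. They single out its size as the obstacle to a direct generalization argument, and design their sample reuse scheme to get around it. They also ask whether $1/\gamma^2\varepsilon^2$ calls are optimal.

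Small ensembles do exist. Da Cunha, Høgsgaard and Paudice (2026) output a vote over $\widetilde O(1/\gamma^2)$ hypotheses, after a number of calls that is exponential in the weak learner's sample complexity. One might hope that polynomially more training would buy a much cheaper classifier. We show that it buys nothing in size. In evaluation time, a factor of $1/\varepsilon$ can be saved, and no more.

| | Calls | Size | Evaluations per prediction |
|---|---|---|---|
| Kalai and Kanade (2009); Ghai and Singh (2024, 2025) | $1/\gamma^2\varepsilon^2$ | $1/\gamma^2\varepsilon^2$ | $1/\gamma^2\varepsilon^2$ |
| da Cunha et al. (2026) | exponential | $1/\gamma^2$ | $1/\gamma^2$ |
| Theorems 6 and 8 | $O(1/\gamma^2\varepsilon^2)$ | $O(1/\gamma^2\varepsilon^2)$ | $O(1/\gamma^2\varepsilon)$ |
| Theorem 5 (lower bound) | up to $c\gamma\lvert\mathcal B\rvert$ | $\Omega(1/\gamma^2\varepsilon^2)$ | $\Omega(1/\gamma^2\varepsilon)$ |

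*Table 1: Resources for excess error $\varepsilon$. The first two rows omit logarithmic factors, and the last two hide only constants. The last column is an expectation.*

### 1.1 Contributions and technical innovations

**Contribution 1: A lower bound that survives exponential training.** Theorem 5 shows that an accurate ensemble must evaluate $\Omega(1/\gamma^2\varepsilon^2)$ weak hypotheses on an $\Omega(\varepsilon)$ fraction of test points. This gives both lower bounds in Table 1. In our example, a vote over at most $1/\gamma$ base hypotheses has zero excess error. Each of its members is hidden among decoys with exactly the same distribution, so even an exact optimizer over $\mathcal B$ rarely returns it.

**Contribution 2: An optimal early-exit classifier.** Theorem 6 attains both bounds with $O(1/\gamma^2\varepsilon^2)$ calls. If the best classifier in the class has error at most $\kappa$, the optimal expected number of evaluations on a worst-case test point is
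$$\Theta\Big(\frac1{\gamma^2}\Big(1+\frac\kappa\varepsilon\Big)\log\frac{e}{\kappa+\varepsilon}\Big)$$
(Theorems 6 and 7). This interpolates between the realizable rate and $1/\gamma^2\varepsilon$.

**Contribution 3: Removing the randomness.** Our early-exit rule uses a random threshold. Fixing the threshold can destroy either accuracy or speed. Theorem 8 obtains a deterministic classifier by using the weak hypotheses themselves to separate test points into groups of small mass.

**Contribution 4: An exact characterization.** Suppose that we see $k$ random signs of mean $\gamma f$ and must produce one sign of mean $f$. Theorem 9 shows that the smallest worst-case bias in this task equals the optimal excess of a $k$-member ensemble.

## 2 Related work

We use the weak learners of Kalai and Kanade (2009), in the form stated by Ghai and Singh (2024); see also Feldman (2010). Later work concentrates on sample complexity (Ghai and Singh, 2025; da Cunha et al., 2025, 2026). We know of no earlier lower bound on ensemble size or prediction cost that grows polynomially with $1/\varepsilon$ for these learners.

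In the realizable case, Freund (1995) bounds the number of calls from below, and Alon et al. (2021) circumvent his bound for base classes of constant VC dimension. Independent, slightly biased hypotheses are a standard tool in such lower bounds (Freund, 1995; Lu, Tsai and Wu, 2011; Karbasi and Larsen, 2024; Lyu, Wu and Yang, 2024). Our example adds a planted vote whose members are distributed like the decoys, and a choice of biases under which the decoys are of no help until many have been read.

Early exit goes back to cascades (Viola and Jones, 2001) and WaldBoost (Šochman and Matas, 2005). Subsampling a vote appears in the margin analysis of Schapire et al. (1998), and Reyzin (2011) uses it to save work at test time. Our stopping boundary resembles that of Lai (1988). Simulating one coin by another is the Bernoulli factory problem (Keane and O'Brien, 1994; Nacu and Peres, 2005). The closest result there is due to Huber (2016), who shows that multiplying a success probability by $C$ takes $\Theta(C/\varepsilon)$ flips when the product is at most $1-\varepsilon$.

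Our training phase is assembled from known ideas. Brukhim et al. (2020) predict with a clipped, $1/\gamma$-scaled average of weak hypotheses. We find such an average by the Frank–Wolfe method (Jaggi, 2013; see Hazan and Singh, 2021, for its use in boosting).

## 3 Problem setting

Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$, with $\mathcal X$ countable, and let $\mathrm{corr}_{\mathcal D}(h)=\mathbb E[yh(x)]$. For a randomized classifier, the expectation includes its coins. Let $h^*$ maximize the correlation over a class $\mathcal H$. The *excess* of $h$ is $\mathrm{corr}_{\mathcal D}(h^*)-\mathrm{corr}_{\mathcal D}(h)$, which is twice its excess error.

**Definition 1 (Agnostic weak learner).** A $\gamma$-weak learner for $\mathcal H$ with base class $\mathcal B\subseteq\{\pm1\}^{\mathcal X}$ receives $m(\varepsilon_0,\delta_0)$ independent samples from an arbitrary distribution $\mathcal D'$. With probability $1-\delta_0$, it returns $W\in\mathcal B$ satisfying
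$$\mathrm{corr}_{\mathcal D'}(W)\ge\gamma\max_{h\in\mathcal H}\mathrm{corr}_{\mathcal D'}(h)-\varepsilon_0 .$$

A booster accesses $\mathcal H$ and $\mathcal B$ only through the weak learner. We allow it to aggregate the answers in any way.

**Definition 2 (Ensemble).** An ensemble is a distribution over finite decision trees. Internal nodes evaluate weak hypotheses returned during training, and leaves carry labels. Let $N(x)$ be the number of hypotheses evaluated on $x$.

- The *size* is the number of distinct hypotheses appearing in the trees.
- The *cost* is $\sup_x\mathbb E\,N(x)$.
- The *average cost* is $\mathbb E_{x\sim\mathcal D}\,\mathbb E\,N(x)$.

The ensemble is *deterministic* if it is a single tree.

This covers every function of the weak hypotheses, including the nested sign operations used by Ghai and Singh.

Our lower bounds use especially strong weak learners. An *$M$-instance* consists of $\mathcal D$, $\mathcal H$ and $\mathcal B$ such that:

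- $|\mathcal B|\le 2(M+1/\gamma)$;
- the weak learner is exact empirical risk minimization (ERM) over $\mathcal B$, and it satisfies Definition 1 for all $\varepsilon_0,\delta_0>0$;
- every member of $\mathcal H$ is a majority vote of at most $1/\gamma$ members of $\mathcal B$.

In the lower bounds, the booster may know $\mathcal D$, submit any distribution to ERM, and read the full truth table of each answer.

## 4 The algorithm and main results

**Notations.** We write $z_+=\max\{z,0\}$ and $\mathrm{clip}(z)$ for the projection of $z$ onto $[-1,1]$. A loss $\ell(z,y)$ is *$L$-admissible* if it is convex and $L$-Lipschitz in $z$, and equals $1-yz$ for $z\in\{\pm1\}$. The hinge loss $(1-yz)_+$ is $1$-admissible.

> **Algorithm 1: Training**
>
> **Inputs:** a sample $(x_i,y_i)_{i\le n}$, an $L$-admissible loss $\ell$, and $\gamma,\varepsilon$.
>
> 1. Let $\tilde\ell(z,y)=\min_u\{\ell(u,y)+L^2(z-u)^2/(2\varepsilon)\}$. Set $F_0=0$ and $T=\lceil 8L^2/\gamma^2\varepsilon^2\rceil$.
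> 2. For $t=0,\dots,T-1$:
>    - Call the weak learner on the distribution that picks a uniform $i$ and labels $x_i$ with a random sign of mean $-\tilde\ell'(F_t(x_i),y_i)/L$. Let $W_t$ be the answer.
>    - Set $F_{t+1}=(1-\alpha_t)F_t+\alpha_tW_t/\gamma$, where $\alpha_t=2/(t+2)$.
> 3. Output $F=F_T=\gamma^{-1}\sum_t w_tW_t$. Here $w$ is a probability vector.

**Lemma 3.** For $n=O(L^2(\mathrm{VC}(\mathcal B)+\log(1/\delta))/\gamma^2\varepsilon^2)$, with probability $1-\delta-T\delta_0$,
$$\mathbb E_{\mathcal D}\,\ell(F(x),y)\le 1-\mathrm{corr}_{\mathcal D}(h^*)+L\varepsilon_0/\gamma+2\varepsilon .$$

The prediction rule has a parameter $s$ with $6\varepsilon\le s\le1/2$. For $j\ge0$ with $2^{-j}\ge\varepsilon$, define
$$\sigma_j=2^{-j},\qquad \Lambda_j=\ln(e\sigma_j/\varepsilon),\qquad \rho_j=2\sigma_j\sqrt{\Lambda_j},\qquad k_j=\lceil 1/(\gamma\sigma_j)^2\rceil .$$
Let $J$ be the first index with $\rho_J\le s$. It exists because $\rho_j<6\varepsilon$ when $\sigma_j\in[\varepsilon,2\varepsilon)$.

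> **Algorithm 2: Prediction at $x$**
>
> 1. Draw $\theta$ uniformly from $[-1+s,1-s]$.
> 2. For $j=0,\dots,J$:
>    - Draw $k_j$ indices $t$ independently from $w$. Let $\widehat F_j$ be the average of the values $W_t(x)/\gamma$.
>    - If $|\widehat F_j-\theta|\ge\rho_j$ or $j=J$, output $\mathrm{sign}(\widehat F_j-\theta)$ and stop.

**Description of the algorithm.** Comparing $F(x)$ with a uniform threshold produces a label whose mean is close to $\mathrm{clip}(F(x))$. The comparison needs a precise estimate of $F(x)$ only when the threshold happens to fall nearby. Algorithm 2 therefore halves its error bar at each stage and stops once the comparison is clear.

**Lemma 4.** For every $x$ and $y$, the output $\hat y$ of Algorithm 2 satisfies
$$1-y\,\mathbb E\hat y\le(1+2s)(1-yF(x))_++\varepsilon,\qquad \mathbb E\,N(x)\le\frac{200\ln(es/\varepsilon)}{\gamma^2s}.$$

### 4.1 Main results

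**Theorem 5 (Lower bound).** Let $\gamma\le1/3$, $\varepsilon\le1/27$ and $M\ge1$. For every booster making at most $\gamma M/10$ calls, there is an $M$-instance on which the following holds with probability at least $0.89$. If the output ensemble has excess at most $\varepsilon$, then
$$\Pr\Big[N(x)>\frac{1}{13122\,\gamma^2\varepsilon^2}\Big]\ge\frac\varepsilon2 ,$$
where the probability is over $x\sim\mathcal D$ and the ensemble's coins. In particular, its size is $\Omega(1/\gamma^2\varepsilon^2)$ and its average cost is $\Omega(1/\gamma^2\varepsilon)$.

**Theorem 6 (Upper bound).** Let $\varepsilon\le1/12$, and suppose that $h^*$ has error at most $\kappa\in[0,1]$. Run Algorithm 1 with the hinge loss, and predict by Algorithm 2 with $s=\min\{1/2,6\varepsilon/\kappa\}$. With probability $1-\delta-T\delta_0$, the excess is at most $2\varepsilon_0/\gamma+29\varepsilon$. The number of calls and the size are at most $T=O(1/\gamma^2\varepsilon^2)$, and the cost is
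$$O\Big(\frac1{\gamma^2}\Big(1+\frac\kappa\varepsilon\Big)\log\frac e{\kappa+\varepsilon}\Big).$$
The choice $\kappa=1$ is always valid and gives cost $O(1/\gamma^2\varepsilon)$.

The dependence on the noise level is also optimal.

**Theorem 7 (Lower bound at every noise level).** Let $\gamma\le1/3$, $\varepsilon\le1/27$, $0\le\kappa\le1/5$ and $M\ge1$. For every booster making at most $\gamma M/10$ calls, there is an $M$-instance in which $h^*$ has error at most $\kappa$ and the following holds with probability at least $0.89$. If the output ensemble has excess at most $\varepsilon$, its cost is
$$\Omega\Big(\frac1{\gamma^2}\Big(1+\frac\kappa\varepsilon\Big)\log\frac e{\kappa+\varepsilon}\Big).$$

### 4.2 Extension to deterministic ensembles

By Theorem 5, a deterministic ensemble must be slow on some inputs. It can still be fast on average.

**Theorem 8.** Using $\mathrm{poly}(1/\gamma,1/\varepsilon,\log(1/\delta))$ further samples and time, and no further calls, the ensemble of Theorem 6 with $\kappa=1$ can be made deterministic. With additional failure probability $\delta$, the result has excess $2\varepsilon_0/\gamma+O(\varepsilon)$, size $O(1/\gamma^2\varepsilon^2)$ and average cost $O(1/\gamma^2\varepsilon)$.

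### 4.3 The exact accuracy of $k$ hypotheses

For $\psi:\{\pm1\}^k\to[-1,1]$, let $\bar\psi(f)=\mathbb E\,\psi(\xi_1,\dots,\xi_k)$, where the $\xi_i$ are independent signs of mean $\gamma f$. Define
$$e_k(\gamma)=\min_\psi\max_{f\in[-1,1]}|\bar\psi(f)-f| .$$

**Theorem 9.** Let $1/\gamma$ be an odd integer, $k\ge1$ and $0<\eta\le1$.

1. A booster with $T=\mathrm{poly}(k,1/\gamma,1/\eta)$ calls outputs, with probability $1-\delta-T\delta_0$, an ensemble of size at most $k$ and excess at most $e_k(\gamma)+\eta+\max\{k,1/\gamma\}\varepsilon_0$.
2. For every $M$ and every booster making at most $\gamma M/10$ calls, there is an $M$-instance on which, with probability at least $0.89$, the output has size greater than $k$ or excess greater than $e_k(\gamma)-\eta$.

## 5 Sketch of the analysis

All three lower bounds pass through one experiment. Let $r$ be the largest odd integer at most $1/\gamma$, and let $\nu$ be a finitely supported distribution on $[-1,1]\times\{\pm1\}$. In the *coin experiment* for $\nu$, we draw $(f,y)\sim\nu$. Given $(f,y)$, we then draw independent signs $\xi_1,\dots,\xi_M$ of mean $f/r$, and an independent sign $\zeta$ of mean $f$. A predictor reads some of the coins $\xi_i$ and competes with $\zeta$, whose correlation is $\mathbb E_\nu[yf]$.

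**Hiding a good vote.** The next lemma shows that a booster can be forced to play this game.

**Lemma 10.** Fix $\nu$, $M$ and $\eta>0$. There is a finite domain such that, for every booster making at most $\gamma M/10$ calls, there is an $M$-instance with $\mathcal H=\{\pm g\}$ and *decoys* $b_1,\dots,b_M\in\mathcal B$ for which the following hold.

1. Under $\mathcal D$, the law of $(y,g(x),b_1(x),\dots,b_M(x))$ is within total variation distance $\eta$ of the law of $(y,\zeta,\xi_1,\dots,\xi_M)$. Moreover, if $f=y$ almost surely under $\nu$, then $g$ has zero error.
2. With probability at least $0.89$, every answer received by the booster is a decoy or its negation.

The function $g$ is the sum of $r$ planted base hypotheses. Together these reveal $g$, but each one alone has the same distribution as a decoy.

**Making short transcripts useless.** Take three kinds of points, with $f=1,\ 1-s,\ 1-2s$ and labels $+1,-1,+1$. If the middle kind is more than twice as common as the last, $\zeta$ beats the constant classifier by $\Omega(s)$. A predictor can gain only by recognizing the middle kind.

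On any transcript of $O(1/\gamma^2s^2)$ coins, however, the likelihood of the middle kind is within a constant factor of the geometric mean of the other two. With suitable weights, the label $+1$ is then more probable on *every* such transcript. Any gain must come from long transcripts, and setting $s\approx\varepsilon$ gives Theorem 5.

**Stopping early.** Stage $j+1$ of Algorithm 2 costs about $1/\gamma^2\sigma_j^2$ evaluations and is reached with probability about $\sigma_j$. The total is a geometric sum dominated by $\sigma_j\approx\varepsilon$. The factor $\sqrt{\Lambda_j}$ in the error bars makes the mistakes summable. For $s=6\varepsilon$ it is constant at the last stage, so it costs no logarithm.

## 6 Applications

**Pruning and generalization by counting.** Any procedure that prunes, refits or recombines the weak hypotheses can be regarded as part of the booster. Theorem 5 therefore limits all such procedures. It also bears on the union bound that Ghai and Singh avoid. Counting ensembles of size $k$ gives a sample bound of order $k\log|\mathcal B|/\varepsilon^2$. No booster making $o(\gamma|\mathcal B|)$ calls can bring this bound below order $\log|\mathcal B|/\gamma^2\varepsilon^4$.

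**Oracle complexity.** Size never exceeds the number of calls. Applying Theorem 5 with $M=\lceil10T/\gamma\rceil$ shows, as a by-product, that $T=\Omega(1/\gamma^2\varepsilon^2)$ calls are necessary, already when $\log|\mathcal B|=O(\log(1/\gamma\varepsilon))$. Thus the call bound in Appendix B of Ghai and Singh (2024) cannot be improved beyond the logarithmic factors that it suppresses.

## 7 Conclusion

Unless it makes a number of calls nearly proportional to the size of the base class, an agnostic booster must store $\Theta(1/\gamma^2\varepsilon^2)$ hypotheses and evaluate $\Theta(1/\gamma^2\varepsilon)$ of them on an average test point. It remains open which structured base classes allow cheaper predictions, and what the limiting constant in $e_k(\gamma)$ is.

## Appendix

**Limitations.** The lower bounds concern black-box boosters whose output sees a test point through the weak hypotheses. They use large domains, and base classes whose size grows with $M$. Theorem 7 is tight for cost as in Definition 2; we claim tightness for average cost only in the worst case over noise levels. The upper bounds use a weak learner that works on every distribution. Theorems 6 and 8 need $\varepsilon_0=O(\gamma\varepsilon)$ to reach excess $O(\varepsilon)$, as do the results of Ghai and Singh.

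**Organization of the appendix.** Appendix A proves the lower bounds. Appendix B proves the upper bound. Appendices C and D prove Theorems 8 and 9.

## A Proofs for the lower bounds

**Proof of Lemma 10.** Let $\mathcal X=[K]$. Independently for each $x$, do the following.

- Draw $(f_x,y_x,g(x),b_1(x),\dots,b_M(x))$ as $(f,y,\zeta,\xi_1,\dots,\xi_M)$ in the coin experiment.
- Draw $(c_1(x),\dots,c_r(x))$ uniformly from the sign vectors with sum $g(x)$. Such vectors exist because $r$ is odd.

Let $\mathcal D$ be uniform on the pairs $(x,y_x)$, and put
$$\mathcal H=\{\pm g\},\qquad \mathcal B=\{\pm b_1,\dots,\pm b_M,\pm c_1,\dots,\pm c_r\}.$$
ERM breaks ties by a fixed total order on $\{\pm1\}^{\mathcal X}$.

Since $g=\sum_jc_j$, the function $g$ is the majority of the $c_j$. For every $\mathcal D'$ we also have
$$\max_{b\in\mathcal B}\mathrm{corr}_{\mathcal D'}(b)\ge\frac{|\mathrm{corr}_{\mathcal D'}(g)|}{r}\ge\gamma\max_{h\in\mathcal H}\mathrm{corr}_{\mathcal D'}(h).$$
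By Hoeffding's inequality and a union bound, ERM satisfies Definition 1 with $m=O(\log(|\mathcal B|/\delta_0)/\varepsilon_0^2)$. So every realization is an $M$-instance.

If $f=y$ almost surely, then $g(x)=y_x$ for every $x$. The total variation bound in Property 1 compares an empirical distribution on a finite alphabet with its mean. It holds with probability at least $0.99$ once $K$ is large enough in terms of $M$ and $\eta$.

For Property 2, let $T\le\gamma M/10$ bound the number of calls. Condition on all pairs $(f_x,y_x)$ and on the booster's coins, and fix $j$. By symmetry, $\mathbb E[c_j(x)\mid g(x)]=g(x)/r$, so $c_j(x)$ has mean $f_x/r$. These values are independent across $x$ and independent of the decoys. Hence $b_1,\dots,b_M,c_j$ are independent and identically distributed functions.

Run the booster for at most $T$ calls against ERM over $\mathcal B_j=\{\pm b_1,\dots,\pm b_M,\pm c_j\}$. This run is a symmetric function of these $M+1$ functions. Call one of them *exposed* if it is returned up to sign and differs, up to sign, from the other $M$. At most $T$ functions are exposed. By symmetry, $c_j$ is exposed with probability at most $T/(M+1)$.

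Now suppose that the actual run, against $\mathcal B$, returns something other than a signed decoy. The first such answer is $\pm c_j$ for some $j$. All answers up to and including it lie in $\mathcal B_j\subseteq\mathcal B$. The run against $\mathcal B_j$ is therefore identical up to that point, and it exposes $c_j$. A union bound over $j$ shows that this has probability at most $rT/(M+1)\le0.1$.

With probability at least $0.89$, Property 1 holds and only signed decoys are returned. By averaging, some realization satisfying Property 1 also satisfies Property 2. ∎

In the next two proofs $\gamma\le1/3$, so $r\ge3$ and $1/r\le2\gamma$. On the event in Property 2, the ensemble is a distribution over trees on the decoys. We view it as a predictor in the coin experiment and delete repeated readings of a coin, which only lowers $N$. Passing between $\mathcal D$ and the coin experiment changes probabilities by at most $\eta$ and correlations by at most $2\eta$.

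**Proof of Theorem 5.** Put $s=27\varepsilon\le1$. Let $\nu$ have three levels $z=0,1,2$, with $f=1-zs$, labels $+1,-1,+1$ and masses $5/9,\ 3/9,\ 1/9$. Then
$$\mathbb E_\nu[yf]-\mathbb E_\nu[y]=\tfrac39s-\tfrac19\cdot2s=3\varepsilon. \tag{1}$$
Apply Lemma 10 with $\eta=\varepsilon/6$.

Fix an outcome of one coin, and let $p_z$ be its probability at level $z$. The numbers $p_0,p_1,p_2$ form an arithmetic progression with step $s/(2r)$ in absolute value, and $p_1\ge1/3$. Thus
$$p_0p_2=p_1^2-\Big(\frac s{2r}\Big)^2\ge p_1^2(1-9\gamma^2s^2).$$
Let $k=1/(18\gamma^2s^2)=1/(13122\gamma^2\varepsilon^2)$. Consider a leaf of depth at most $k$ in any tree, and let $P_z$ be the probability of reaching it at level $z$. Multiplying along the path and using Bernoulli's inequality gives $P_0P_2\ge P_1^2/2$. Consequently,
$$5P_0+P_2\ge2\sqrt{5P_0P_2}\ge\sqrt{10}\,P_1\ge3P_1 .$$
So at this leaf the label $+1$ is at least as likely as $-1$, and predicting $-1$ gains nothing over predicting $+1$. Every tree, and hence every ensemble, has correlation at most $\mathbb E_\nu[y]+2\Pr[N>k]$ in the coin experiment.

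Under $\mathcal D$, the ensemble therefore has correlation at most $\mathbb E_\nu[y]+2\Pr_{\mathcal D}[N>k]+4\eta$. By (1), $\mathrm{corr}_{\mathcal D}(g)\ge\mathbb E_\nu[y]+3\varepsilon-2\eta$. Excess at most $\varepsilon$ then forces
$$2\Pr_{\mathcal D}[N>k]\ge2\varepsilon-6\eta=\varepsilon. \qquad ∎$$

**Proof of Theorem 7.** Put $\beta=\max\{\kappa/2,2\varepsilon\}\le1/10$ and $s=4\varepsilon/\beta\le2$. Let $\nu$ give mass $1-\beta$ to $(f,y)=(1,+1)$, called level 0, and mass $\beta$ to $(1-s,-1)$, called level 1. Then $\mathbb E_\nu[yf]-\mathbb E_\nu[y]=\beta s=4\varepsilon$.

Apply Lemma 10 with $\eta\le\varepsilon/4$, to be decreased below. If $\beta=2\varepsilon$, then $f=y$ and $g$ has zero error. Otherwise $\kappa>4\varepsilon$, and $g$ has error at most $\kappa/2+\eta\le\kappa$.

Let $q_z$ be the probability that the ensemble outputs $-1$ at level $z$ of the coin experiment. Its correlation there is $\mathbb E_\nu[y]+2\beta q_1-2(1-\beta)q_0$. If its excess under $\mathcal D$ is at most $\varepsilon$, this correlation is at least $\mathbb E_\nu[y]+3\varepsilon-4\eta$. Hence $\beta q_1-(1-\beta)q_0\ge\varepsilon$, which gives
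$$q_1\ge s/4,\qquad q_0\le\frac{\beta}{1-\beta}\,q_1 .$$
Since $\beta\le1/10$, the binary relative entropy satisfies
$$\mathrm{kl}(q_1\|q_0)\ge q_1\ln\frac{q_1}{q_0}-q_1\ge q_1\Big(\ln\frac{1-\beta}\beta-1\Big)\ge\frac s8\ln\frac1\beta .$$

We now use Wald's (1945) argument. For one coin, the relative entropy of level 1 with respect to level 0 is at most the $\chi^2$ divergence, which is $(s/r)^2/(1-r^{-2})\le5\gamma^2s^2$. Let $\mathbb E_1N$ be the expected number of coins read at level 1. The chain rule and data processing give $5\gamma^2s^2\,\mathbb E_1N\ge\mathrm{kl}(q_1\|q_0)$, so
$$\mathbb E_1N\ge\frac{\beta\ln(1/\beta)}{160\,\gamma^2\varepsilon}.$$

At most $M$ coins are read. If $\eta$ is small enough in terms of $M,\beta,\gamma$ and $\varepsilon$, the average of $\mathbb E\,N(x)$ over the points labeled $-1$ under $\mathcal D$ is therefore at least half of this bound. The cost is at least that average, and $\beta=\Theta(\kappa+\varepsilon)$. ∎

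## B Proofs for the upper bound

**Proof of Theorem 6.** Let $A=\mathbb E_{\mathcal D}(1-yF(x))_+$. Lemma 3 gives
$$A\le1-\mathrm{corr}_{\mathcal D}(h^*)+\varepsilon_0/\gamma+2\varepsilon\le2\kappa+\varepsilon_0/\gamma+2\varepsilon .$$
Since $2s\le1$ and $s\kappa\le6\varepsilon$, we have $2sA\le26\varepsilon+\varepsilon_0/\gamma$. By Lemma 4, the ensemble has correlation at least $1-A-2sA-\varepsilon$. Its excess is thus at most $2\varepsilon_0/\gamma+29\varepsilon$. Substituting $s$ into Lemma 4 gives the cost. Only $W_0,\dots,W_{T-1}$ are ever evaluated, so the size is at most $T$. ∎

**Proof of Lemma 3.** The Moreau envelope $\tilde\ell$ is convex and $(L^2/\varepsilon)$-smooth, with $|\tilde\ell'|\le L$ and $\ell-\varepsilon/2\le\tilde\ell\le\ell$. Let $\Phi(F)$ be the sample average of $\tilde\ell(F(x_i),y_i)$. Let $\langle\cdot,\cdot\rangle$ be the empirical inner product, and let $\nabla_t$ be the vector with entries $\tilde\ell'(F_t(x_i),y_i)$.

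With probability $1-T\delta_0$, every call succeeds, and so
$$\langle\nabla_t,W_t/\gamma\rangle\le\langle\nabla_t,h^*\rangle+L\varepsilon_0/\gamma .$$
Put $\Delta_t=\Phi(F_t)-\Phi(h^*)-L\varepsilon_0/\gamma$ and $a=2L^2/(\gamma^2\varepsilon)$. Smoothness, convexity and $|W_t/\gamma-F_t|\le2/\gamma$ give
$$\Delta_{t+1}\le(1-\alpha_t)\Delta_t+a\alpha_t^2 .$$
Since $\alpha_0=1$, induction yields $\Delta_t\le4a/(t+2)$ for $t\ge1$. Hence $\Delta_T\le\varepsilon$. The empirical $\ell$-loss of $F$ therefore exceeds that of $h^*$ by at most $L\varepsilon_0/\gamma+3\varepsilon/2$.

We use the following standard bound. With probability $1-\delta/2$, every $F\in\gamma^{-1}\mathrm{conv}(\mathcal B)$ has population loss at most its empirical loss plus
$$O\Big(\frac L\gamma\sqrt{\frac{\mathrm{VC}(\mathcal B)+\log(2/\delta)}{n}}\Big).$$
It follows from the contraction and convex hull properties of Rademacher complexity (Bartlett and Mendelson, 2002), the bound $O(\sqrt{\mathrm{VC}(\mathcal B)/n})$ on the Rademacher complexity of $\mathcal B$, and McDiarmid's inequality. Our choice of $n$ makes this term at most $\varepsilon/4$. By Hoeffding's inequality, with probability $1-\delta/2$ the empirical loss of $h^*$ is at most $1-\mathrm{corr}_{\mathcal D}(h^*)+\varepsilon/4$. Adding these bounds proves the lemma. ∎

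**Proof of Lemma 4.** Write $F=F(x)$. Draw the indices for all stages in advance, so that $\widehat F_0,\dots,\widehat F_J$ are independent of $\theta$.

*Accuracy.* Take $y=+1$; the other case is symmetric. Let $Z=\sum_{j\le J}(F-\widehat F_j-\rho_j)_+$. Hoeffding's inequality gives $\Pr[F-\widehat F_j>u]\le e^{-u^2/2\sigma_j^2}$. Therefore
$$\mathbb E(F-\widehat F_j-\rho_j)_+\le\frac{\sigma_j^2}{\rho_j}e^{-2\Lambda_j}\le\frac{\varepsilon^2}{2e^2\sigma_j}.$$
Since $\sigma_J\ge\varepsilon$, summing gives $\mathbb EZ\le\varepsilon/e^2$.

Suppose that the algorithm outputs $-1$ at stage $j$. Then $\theta\ge\widehat F_j+\rho_j-s$; for $j=J$ this uses $\rho_J\le s$. It follows that $F-s-Z\le\theta\le1-s$. Because $\theta$ is uniform and independent of $Z$,
$$1-\mathbb E\hat y=2\Pr[\hat y=-1]\le\frac{(1-F)_++\mathbb EZ}{1-s}\le(1+2s)(1-F)_++\varepsilon .$$

*Cost.* Stage $j+1$ is reached only if $|\widehat F_j-\theta|<\rho_j$, which has probability at most $2\rho_j$. Also $k_0\le2/\gamma^2$ and $k_{j+1}\le8/(\gamma\sigma_j)^2$. Hence
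$$\mathbb E\,N(x)\le\frac2{\gamma^2}+\frac{32}{\gamma^2}\sum_{j<J}\frac{\sqrt{\Lambda_j}}{\sigma_j}.$$
We have $J\ge1$ because $\rho_0\ge2$. Each term of the sum is at most $\frac12\sqrt{1+\ln2}<2/3$ times the next, so the sum is at most three times its last term.

That term equals $2\Lambda_{J-1}/\rho_{J-1}$, which is less than $2\Lambda_{J-1}/s$. Finally, $\sigma_{J-1}=2\sigma_J\le\rho_J\le s$, so $\Lambda_{J-1}\le\ln(es/\varepsilon)$. The stated bound follows. ∎

## C Proof for deterministic ensembles

**Proof of Theorem 8.** Put $\tau=\gamma\varepsilon$. We first grow a tree on $W_0,\dots,W_{T-1}$. Identify a node $v$ with the event of reaching it, and let $P$ denote probability under $\mathcal D$.

At each node, use fresh samples to estimate $P(v)$, $P(v,y=\pm1)$ and all the $P(v,W_t=\pm1)$ to within $\tau\varepsilon^2/10$. Denote the estimates by $\widehat P$, and proceed as follows.

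- If $\widehat P(v)\le\varepsilon^2$, make $v$ a *light* leaf.
- Otherwise, if some $t$ has both $\widehat P(v,W_t=+1)$ and $\widehat P(v,W_t=-1)$ at least $\tau\widehat P(v)$, split on $W_t$.
- Otherwise, make $v$ a *pure* leaf, labeled by its estimated majority label.

Suppose that the estimates are accurate. Light leaves then have mass at most $2\varepsilon^2$. Each child of a split node $v$ has mass at least $\tau P(v)/2$ and at least $\tau\varepsilon^2/2\ge\tau^3/2$. So the tree has at most $2/\tau^3$ leaves. By Hoeffding's inequality, polynomially many samples make all its estimates accurate with probability $1-\delta/2$.

*The tree is shallow on average.* The entropy of the leaf reached by $x$ is at most $\log_2(2/\tau^3)\le3\log_2(2/\tau)$. Each split has conditional entropy at least $(\tau/2)\log_2(2/\tau)$. By the chain rule, the expected depth is at most $6/\tau=6/(\gamma\varepsilon)$.

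*Pure leaves need no further evaluations.* At a pure leaf $v$, each $W_t$ has a value $\omega_t$ with $P(W_t\ne\omega_t\mid v)\le2\tau$. The constant $F_v=\gamma^{-1}\sum_tw_t\omega_t$ therefore satisfies $\mathbb E[\,|F(x)-F_v|\mid v]\le4\varepsilon$. Moreover,
$$1-y\,\mathrm{clip}(F_v)\le(1-yF(x))_++|F(x)-F_v| .$$
The true majority label on $v$ is at least as well correlated with $y$ as the constant $\mathrm{clip}(F_v)$. Using the estimated majority loses at most $2\tau\varepsilon^2/5\le\varepsilon P(v)$ in correlation. So, conditionally on $v$, the mean of $1-y\hat y$ exceeds the mean hinge loss of $F$ by at most $5\varepsilon$.

*Light leaves receive independent coins.* Attach to each light leaf an independently drawn tree from the ensemble of Algorithm 2, with $s=6\varepsilon$. By Lemma 4 and the previous paragraph, the resulting tree has expected excess $2\varepsilon_0/\gamma+O(\varepsilon)$, by the calculation in the proof of Theorem 6. Its expected average cost is at most $6/(\gamma\varepsilon)+O(1/\gamma^2\varepsilon)$.

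The contributions of the light leaves to the correlation are independent, and leaf $v$ contributes at most $P(v)$ in absolute value. Their total variance is at most $\sum_vP(v)^2\le2\varepsilon^2$. By Chebyshev's inequality, the correlation falls more than $3\varepsilon$ below its mean with probability at most $1/4$. By Markov's inequality, the average cost exceeds four times its mean with probability at most $1/4$. Both guarantees therefore hold together with probability at least $1/2$.

Make $O(\log(1/\delta))$ independent draws. On a fresh sample, estimate each correlation to within $\varepsilon$ and each average cost to within $1/\gamma^2\varepsilon$. Polynomially many samples suffice because $N\le T$. Among the draws whose estimated cost meets the bound up to this tolerance, return the one with the best estimated correlation. It uses only the original $T$ hypotheses. ∎

## D Proof of the exact characterization

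**Proof of Theorem 9.** The mean of $\psi$ is multilinear in the means of its $k$ independent inputs, and each partial derivative is at most $1$ in absolute value. Hence $\bar\psi$ is $\gamma k$-Lipschitz on $[-1/\gamma,1/\gamma]$.

*Part 1.* Fix $\psi$ attaining $e_k(\gamma)$, and put $L=\max\{1,\gamma k\}$. The loss
$$\ell(z,y)=1-y\,\mathrm{clip}(z)+L(|z|-1)_+$$
is $L$-admissible. For $|z|\le1/\gamma$ it satisfies $1-y\bar\psi(z)\le\ell(z,y)+e_k(\gamma)$. Run Algorithm 1 with this loss and $\varepsilon=\eta/4$.

Draw $t_1,\dots,t_k$ independently from $w$, and predict a random sign of mean $\psi(W_{t_1}(x),\dots,W_{t_k}(x))$. For each $x$, the inputs to $\psi$ are independent signs of mean $\gamma F(x)$. Averaged over the draw, the correlation is thus $\mathbb E[y\bar\psi(F(x))]$. By Lemma 3, the average excess is at most $e_k(\gamma)+L\varepsilon_0/\gamma+\eta/2$.

Correlations lie in $[-1,1]$, so a draw is at most $\eta/4$ worse than average with probability at least $\eta/9$. Make $O(\log(1/\delta)/\eta)$ draws, estimate their correlations to within $\eta/8$ on fresh data, and keep the best. It has size at most $k$, and $L/\gamma=\max\{k,1/\gamma\}$.

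*Part 2.* By the Lipschitz bound, there is a finite grid $\Gamma\subseteq[-1,1]$ with
$$\min_\psi\ \max_{f\in\Gamma,\ y\in\{\pm1\}}y\,(f-\bar\psi(f))\ge e_k(\gamma)-\eta/2 .$$
The payoff is affine in $\psi$, which ranges over a cube. The minimax theorem gives a distribution $\nu$ on $\Gamma\times\{\pm1\}$ such that, for every $\psi$,
$$\mathbb E_\nu[yf]-\mathbb E_\nu[y\bar\psi(f)]\ge e_k(\gamma)-\eta/2 .$$

Apply Lemma 10 to $\nu$ with total variation distance $\eta/10$, noting that $r=1/\gamma$. On the event in Property 2, an ensemble of size at most $k$ has a mean prediction that is some function $\psi$ of at most $k$ decoys. Its excess under $\mathcal D$ is therefore at least
$$e_k(\gamma)-\eta/2-4\eta/10>e_k(\gamma)-\eta. \qquad ∎$$
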